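# The Sample Complexity of One-vs-rest and Pruned Classifier Chains When the Class Order Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier chain puts $q$ classes in order and links each binary learner to all earlier classes. Liu, Tsang and Müller (2017) showed that about $Q/\epsilon$ examples then give error $\epsilon$ on separable data, where $Q$ bounds the sum of the inverse squared margins. We ask how much of this guarantee survives when the order is kept and links are removed. We allow arbitrary binary learners, combined by taking the largest score, with $\omega q$ links fixed in advance. Put $\kappa=\lceil q/(2\omega+1)\rceil$, so that one-vs-rest has $\kappa=q$. We show that

$$\frac{Q}{\epsilon}\,\min\Big\{\kappa,\sqrt{\kappa/\epsilon}\Big\}$$

examples suffice, up to a logarithmic factor. For every $\eta>0$, this many are also necessary up to a factor $O(\kappa^\eta)$, provided that $\epsilon$ is below a constant and $Q$ exceeds a polynomial in $q$, both depending on $\eta$. If the order is unknown, then for $Q\ge 864q^2$ and $\epsilon\le 1/64$ the answer is $\kappa Q/\epsilon$ up to a logarithmic factor. Thus, at small constant error, the order alone recovers about a square root of the chain's advantage over one-vs-rest. Keeping the whole advantage at every accuracy takes $\Omega(q^2)$ links.

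**Keywords:** Multiclass Classification, Classifier Chain, One-vs-rest, Sample Complexity, Lower Bounds

## 1. Introduction

Suppose that handwritten characters are recognized by testing the classes one after another and stopping at the first positive answer. The test for the letter *O* must reject the letter *D* if *D* comes later. It may do anything on the digit *0* if *0* came earlier. A classifier chain tells the learner for *O* which of its negative examples belong to earlier classes, so it can ignore them. One-vs-rest (OVR) mixes the two kinds of negatives.

Liu et al. (2017) studied such chains with $q$ classes and margins $\gamma^1,\dots,\gamma^q$. For a chain that classifies $m$ examples of bounded norm correctly, their Theorem 5 bounds the error by $Q'/m$ up to logarithmic factors, where $Q'=\sum_j(\gamma^j)^{-2}$. They proposed to order the classes from easy to hard so as to make $Q'$ small, and concluded that exploiting relationships between classes improves on OVR.

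An upper bound for chains does not show that OVR must do worse. Nor does it separate the two resources that a chain uses, the order and the $\binom q2$ links. A good enough learner that knows the order might need few links, or none.

We measure both resources. Table 1 shows the results for schemes with at most $\omega q$ links, where $\kappa=\lceil q/(2\omega+1)\rceil$. The main result is the square root in the first and third rows.

Table 1: Examples needed for expected error $\epsilon$, in units of $Q/\epsilon$, when $Q'\le Q$. Constant factors are omitted (in the third row they depend on $\eta>0$). The lower bounds assume $\kappa\ge3$.

| Order | Bound | Conditions | Source |
|---|---|---|---|
| known | at most $\min\{\kappa,\sqrt{\kappa/\epsilon}\}\ln(2q/\epsilon)$ | $Q\ge q$ | Theorem 6 |
| known | at least $\min\{\kappa,1/\epsilon\}$ | $Q\ge864q^2$, $\epsilon\le1/64$ | Theorem 11(a) |
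| known | at least $\kappa^{-\eta}\min\{\kappa,\sqrt{\kappa/\epsilon}\}$ | $Q\ge q^{C_\eta}$, $\epsilon\le c_\eta$ | Theorem 11(b) |
| unknown | at most $\kappa\ln(2q/\epsilon)$ | $Q\ge q$ | Theorem 6 |
| unknown | at least $\kappa$ | $Q\ge864q^2$, $\epsilon\le1/64$ | Theorem 13 |

The lower bounds hold for binary learners with any kernel, any calibration and unlimited computation. The upper bounds concern the number of examples only, and we do not claim that they can be attained efficiently.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the upper bounds. Sections 5 and 6 prove the lower bounds for a known and an unknown order, and Section 7 concludes.

**Notations:** We write $[q]=\{1,\dots,q\}$, $\mathbf I(\cdot)$ for an indicator, and $\log$ for the logarithm to base 2. Entropy $H$ and mutual information $I$ use natural logarithms. Inputs lie in the unit ball of $\ell_2$, and all our examples are finite-dimensional. The letters $c,C$ denote positive constants that depend only on their subscripts.

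## 2. Related Work and Problems

### 2.1 One-vs-rest

Rifkin and Klautau (2004) argued that OVR with well-tuned binary classifiers is as accurate as other multiclass methods. They suggested that exploiting relationships between classes might do better. Corollary 10 of Liu et al. (2017) answers them through the upper bound described above, whose multi-label version appears in Liu and Tsang (2015).

The closest theoretical comparison is by Daniely et al. (2012). They compare the hypothesis classes that OVR, trees, output codes and other methods generate from a fixed binary class. For halfspaces, they find that OVR and trees have the same estimation error up to logarithmic factors. Such results do not constrain an OVR method that is free to use richer binary classifiers.

Reduction analyses (Allwein et al., 2000; Beygelzimer et al., 2009) relate multiclass error or regret to that of the binary problems, and leave the sample complexity of those problems aside. Papageorgiou et al. (2026) study how many simple binary decisions are needed to identify a class. Daniely and Shalev-Shwartz (2014) and Pabbaraju (2026) study optimal learners that see the full labels. We restrict only which labels each binary learner sees.

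### 2.2 Pruned Chains

Classifier chains are due to Read et al. (2009). Their quadratic number of links has motivated sparse variants, such as the classifier trellis (Read et al., 2015). See Read et al. (2021) for a survey. We know of no published bound on the number of examples that pruning must cost.

### 2.3 Techniques

Our upper bound combines the Perceptron bound (Novikoff, 1962), leave-one-out prediction (Haussler, Littlestone and Warmuth, 1994) and the charging of errors to information gain (Haussler, Kearns and Schapire, 1994). We add a one-sided charge and a sliding window over the class order, which together produce the square root.

Our lower bounds compare indistinguishable targets in the manner of Assouad (see Yu, 1997) and Ehrenfeucht et al. (1989). The main construction borrows the number-on-the-forehead pattern of Chandra et al. (1983) and the nearly disjoint sets of Nisan and Wigderson (1994).

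## 3. Classifier Chains with Few Links

### 3.1 Chain-separable Distributions

On correctly classified examples, the binary predictions passed along a chain equal the class indicators. We therefore use the indicators as the augmented features.

**Definition 1** *A distribution of $(\mathbf x,y)$, with $\|\mathbf x\|\le1$ and $y\in[q]$, has cost at most $Q$ in an order $\prec$ of the classes if there are vectors $\mathbf w_j$ and numbers $a_{ji}$ such that, almost surely and for every $j$,*

$$\big(2\,\mathbf I(y=j)-1\big)\Big(\langle\mathbf w_j,\mathbf x\rangle+\sum_{i\prec j}a_{ji}\,\mathbf I(y=i)\Big)\ge1,$$

*and $\sum_j\big(\|\mathbf w_j\|^2+\sum_{i\prec j}a_{ji}^2\big)\le Q$. The same definition applies to a finite sample.*

The least such $Q$ is the sum $Q'$ of inverse squared margins. Offsets are represented by a constant feature.

**Lemma 2** *Let $f_j(\mathbf x)=\langle\mathbf w_j,\mathbf x\rangle$. Suppose that almost surely $f_y(\mathbf x)\ge1$, $f_j(\mathbf x)\le-1$ for $j\prec y$, and $f_j(\mathbf x)\le M-1$ for all $j$. Then the cost is at most $\sum_j\|\mathbf w_j\|^2+M^2q^2/2$.*

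**Proof** Take $a_{ji}=-M$ for all $i\prec j$. ■

### 3.2 Schemes

**Definition 3** *A scheme consists of $q$ learners and a set of links $(i,j)$, $i\ne j$, fixed in advance. Learner $j$ receives a shared random seed, all training inputs, and the training indicators of class $j$ and of every class $i$ with a link $(i,j)$. From these and a test input it computes a real score in any way. The scheme predicts the class with the largest score, with ties going to the smallest index.*

The *risk* of a scheme is its error probability, averaged over the training sample and the seed. Fix an integer $\omega\ge0$ and put

$$\kappa=\lceil q/(2\omega+1)\rceil .$$

Let $m_{\rm known}$ be the least sample size at which some scheme with at most $\omega q$ links has risk at most $\epsilon$ on every distribution of cost at most $Q$ in the order $1,\dots,q$. Define $m_{\rm unknown}$ in the same way for distributions of cost at most $Q$ in some order.

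We say that learner $j$ *fires* when it outputs $q+1-j$, and *abstains* when it outputs $0$. If all learners use these two scores, the first class that fires is predicted.

**Remark.** OVR is the case $\omega=0$. A pruned chain that is trained on true indicators and stops at its first positive prediction is also a scheme, because a classifier is consulted only when all earlier predictions are zero. If links may forward arbitrary messages, then the links to be counted are those of the transitive closure.

### 3.3 Analysis

We use Novikoff's theorem in the following form. If $\|\mathbf x_t\|\le1$ and $\sigma_t\langle\mathbf w,\mathbf x_t\rangle\ge1$ for signs $\sigma_t$, then the Perceptron started at zero makes at most $\|\mathbf w\|^2$ updates on any sequence of these examples. A standard consequence is the benchmark $Q/\epsilon$.

**Proposition 4** *With the order known and all links $(i,j)$, $i<j$, some scheme has risk at most $Q/(m+1)$.*

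**Proof** Draw $T$ uniformly from $\{0,\dots,m\}$. Learner $j$ runs the Perceptron on those of the first $T$ examples that have $y\ge j$, and fires where its linear function is positive. An error on example $T+1$ would force some learner to update. A sequence of $m+1$ examples causes at most $Q$ updates in total. ■

The next lemma is all that the lower bounds need to know about the links.

**Lemma 5** *A scheme with at most $\omega q$ links has $\kappa$ classes with no link between any two of them.*

**Proof** The underlying graph has average degree at most $2\omega$. By the theorem of Turán (1941), it has an independent set of size at least $q/(2\omega+1)$. ■

Our hard distributions use only these $\kappa$ classes. The learner of each such class then sees nothing about the labels except its own indicator. Unused classes receive the constant rule $-1$.

## 4. The Upper Bound

### 4.1 The Block Scheme

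Cut $1,\dots,q$ into $\kappa$ consecutive blocks of at most $2\omega+1$ classes. Link $i$ to $j$ whenever $i<j$ lie in the same block. This uses at most $\omega q$ links. Every learner will either fire or abstain.

We *charge* learner $j$ if it abstains when $y=j$, or fires when $y>j$. If no learner is charged, the prediction is correct.

Given a test input, each learner sorts the $n=m+1$ inputs lexicographically, breaking ties at random with the shared seed. Let $\mathcal Y\subseteq[q]^n$ be the set of labelings of these inputs that have cost at most $Q$, in the known order or in some order as appropriate. Consider the following finite game.

1. An adversary picks $\mathbf y\in\mathcal Y$, and a position $t\in[n]$ is drawn uniformly.
2. Each learner sees $t$ and the indicators available to it at all other positions.
3. Each learner fires or abstains. The loss is the number of learners charged at position $t$.

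The learners play a fixed minimax strategy for this game. Given the sorted labeled sample, the position of the test point is uniform. So any bound on the value of all these games also bounds the risk.

### 4.2 Analysis

**Theorem 6** *For $Q\ge q$ and $0<\epsilon<1$,*

$$m_{\rm known}\le C\,\frac Q\epsilon\min\Big\{\kappa,\sqrt{\frac\kappa\epsilon}\Big\}\ln\frac{2q}\epsilon,\qquad m_{\rm unknown}\le C\,\frac{\kappa Q}\epsilon\ln\frac{2q}\epsilon .$$

The proof needs two lemmas. Put $\Gamma=Q\ln(e+2enq/Q)$.

**Lemma 7** *Let $\mathbf y$ be a random element of $\mathcal Y$. For a known order, there are sets $A_j\subseteq[n]$, determined by $\mathbf y$, such that*

$$y_t=\min\{j:t\in A_j\}\quad\text{and}\quad\sum_jH(A_j)\le\Gamma.$$

*In particular $H(\mathbf y)\le\Gamma$. For an unknown order, $H(\mathbf y)\le\Gamma+q\ln q$.*

**Proof** For each $j$, run the Perceptron on the points with $y_t\ge j$, with class $j$ positive, until it separates them strictly. Let $A_j$ be the set of all positions at which the final function is positive. Then $y_t=\min\{j:t\in A_j\}$.

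The set $A_j$ is determined by the numbers of positive and of negative updates at each position. Over all $j$, these are $2nq$ nonnegative integers with sum at most $Q$. A nonnegative integer variable with mean $\mu$ has entropy at most

$$g(\mu)=\ln(1+\mu)+\mu\ln(1+1/\mu)\le\mu\ln(e+e/\mu).$$

Since $g$ is increasing and concave, $\sum_jH(A_j)\le2nq\,g(Q/(2nq))\le\Gamma$.

For an unknown order, choose a valid order for each $\mathbf y$ and condition on it. The order has entropy at most $q\ln q$. ■

Let $Z_j\in\{0,1\}^n$ be the indicator vector of class $j$. Independently of $\mathbf y$, draw a uniform permutation of $[n]$ and a uniform place in it. Let $t$ be the position in that place, and $T$ the set of positions before it. Let the *view* $V_j$ consist of $t$, $T$, the restriction of $Z_j$ to $T$, and the whole vectors $Z_i$ for the earlier classes $i$ of the same block. Put

$$p_j=P(y_t=j\mid V_j).$$

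**Lemma 8** *Let $X=(X_j)$ be random subsets of $[n]$, determined by $\mathbf y$ and indexed by the classes of one block. Suppose that $X_j$ contains every position of class $j$. Then, summing over the block,*

$$\sum_jE\big[p_j\,P(t\notin X_j\mid V_j)\big]\le H(X)/n .$$

The proof is in Appendix A.

**Proof** (of Theorem 6). The expected loss of the game is affine in the firing probabilities. By the minimax theorem, it suffices to find a good strategy against each prior on $\mathcal Y$.

Put $\delta_j=P(y_t>j\mid V_j)$, and let learner $j$ fire if $p_j>\delta_j$. The learner can draw $T$ itself. The only part of $V_j$ that it lacks is the value at $t$ of the earlier indicators of its block, and it substitutes zeros. If this substitution is wrong, then $y_t<j$ and the learner is not charged. The expected loss is therefore

$$\Delta=\sum_jE\min\{p_j,\delta_j\}.$$

First apply Lemma 8 to each block, with $X_j$ the set of positions of class $j$. Since $\min\{p_j,\delta_j\}\le2p_j(1-p_j)$,

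$$\Delta\le2\kappa H(\mathbf y)/n\le2\kappa(\Gamma+q\ln q)/n. \tag{1}$$

This holds whether or not the order is known.

Now let the order be known, and fix an integer $1\le L\le\kappa$. Write $b(j)$ for the number of the block of $j$, and define

$$W_j=A_j\setminus\bigcup\{A_i:\ i<j,\ b(i)>b(j)-L\}.$$

Both $A_j$ and $W_j$ contain every position of class $j$. Put $\varphi_j=P(t\notin A_j\mid V_j)$ and $\psi_j=P(t\notin W_j\mid V_j)$.

If $y_t>j$ then $t\notin A_j$, so $\delta_j\le\varphi_j$. When $p_j\ge1/L$, this gives $\delta_j\le Lp_j\varphi_j$. When $p_j<1/L$, we have $p_j\le p_j\psi_j+(1-\psi_j)/L$. In both cases,

$$\min\{p_j,\delta_j\}\le Lp_j\varphi_j+p_j\psi_j+(1-\psi_j)/L .$$

We bound the three terms in turn.

- Lemmas 7 and 8 give $\sum_jE[p_j\varphi_j]\le\Gamma/n$.
- The sets $W_j$ of one block are determined by the sets $A_i$ of that block and of the $L-1$ blocks before it. Each $A_i$ is used by at most $L$ blocks, so $\sum_jE[p_j\psi_j]\le L\Gamma/n$.
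- If $t\in W_i\cap W_j$ with $i<j$, then $b(i)\le b(j)-L$. So each position lies in at most $\lceil\kappa/L\rceil\le2\kappa/L$ of the sets $W_j$, and $\sum_jE[1-\psi_j]\le2\kappa/L$.

Hence

$$\Delta\le\frac{2L\Gamma}n+\frac{2\kappa}{L^2}. \tag{2}$$

For $1\le\lambda\le q$ and $n=\lceil C(\lambda Q/\epsilon)\ln(2q/\epsilon)\rceil$ with $C$ large, we have $2\lambda(\Gamma+q\ln q)/n\le\epsilon/2$. Taking $\lambda=\kappa$ in (1) proves the bound for an unknown order. It also proves the bound for a known order when $\kappa<2\sqrt{\kappa/\epsilon}$. Otherwise take $\lambda=L=\lceil2\sqrt{\kappa/\epsilon}\rceil\le\kappa$ in (2). ■

## 5. The Lower Bound for a Known Order

We arrange the classes in $S$ levels of about $2L$ classes each. Hidden marks decide the level of a point, and a public key decides its class within the level. A class must store only about a $1/L$ fraction of the marks, namely those that tell it to pass a point on. The marks that bring a point to its level are stored by earlier classes.

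A learner without links has two ways to settle whether a point is its own. It can learn the marks that bring points to it, which costs a factor of about $L$. Or it can learn the marks that take points away, which show only through missing positive examples and cost a factor of about $S/\epsilon$. Balancing these under $SL\approx\kappa$ gives $\sqrt{\kappa/\epsilon}$. We now make this precise.

### 5.1 Construction

Fix integers $r,B,h,N\ge1$ and $k,s\ge0$, and put

$$S=B^r,\qquad L=2^k,\qquad\Lambda=2^{rs},\qquad d=2rB .$$

A *direction* is an element of $\mathcal I=[r]\times[B]\times\{0,1\}$. A *level* is a vector $\ell\in[B]^r$. For $\sigma\in\{0,1\}$, let

$$\mathcal I(\ell,\sigma)=\{(a,\ell_a,\sigma):a\in[r]\},\qquad\mathcal I^>(\ell)=\{(a,b,\sigma')\in\mathcal I:b>\ell_a\}.$$

We make two assumptions.

- **(A1)** $S(2L+r^2)\le\kappa$.
- **(A2)** There are words $v_i\in[h]^k$, $i\in\mathcal I$, such that $v_i$ and $v_{i'}$ agree in at most $s$ positions whenever $i\ne i'$.

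**Points, items and keys.** A point $x=(\rho,z)$ is drawn uniformly, where $\rho$ is a $k\times h$ binary array and $z\in[N]^{\mathcal I}$. Direction $i$ owns the cell in column $v_i(\nu)$ of each row $\nu$. Let $\rho[i]\in\mathbb F_2^k$ list the contents of these cells.

The *item* of $x$ in direction $i$ consists of $i$, $z_i$, and the array $\rho$ with the cells of $i$ erased. Each direction has $K=L^{h-1}N$ equally likely items. The *keys* of $x$ are

$$J_{\ell,\sigma}(x)=\sum_{i\in\mathcal I(\ell,\sigma)}\rho[i]\in\mathbb F_2^k .$$

An item is *compatible* with a value of a key if some point has both. Assumption (A2) gives two facts.

- **(K1)** If $i\notin\mathcal I(\ell,\sigma)$, an item in direction $i$ is compatible with at most $\Lambda$ values of $J_{\ell,\sigma}$. Indeed, at most $rs$ erased cells enter the key.
- **(K2)** If $i\in\mathcal I(\ell,\sigma)$, then given the item in direction $i$, each value of $J_{\ell,\sigma}$ has probability at most $\Lambda/L$. Indeed, in at least $k-rs$ rows the erased cell belongs to no other direction of $\mathcal I(\ell,\sigma)$, and those bits of the key are independent and uniform.

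**Features.** The feature vector of $x$ consists of a constant $1$, the indicators of its $d$ items scaled by $d^{-1/2}$, and the indicators of its $2S$ key values scaled by $(2S)^{-1/2}$. We divide this vector by $\sqrt3$, so that it has norm one. Consider a function with constant term $\pm1$, coefficient vector $\alpha$ on the unscaled item indicators, and coefficient $\beta$ on one unscaled key indicator. It is linear in the features, with

$$\|\mathbf w\|^2=3\big(1+d\|\alpha\|^2+2S\beta^2\big). \tag{3}$$

**Classes.** Level $\ell$ has $r^2$ *filler* classes $(\ell;a,a')$ with $a,a'\in[r]$, followed by $L$ classes $(\ell,0,j)$ and then $L$ classes $(\ell,1,j)$, where $j\in\mathbb F_2^k$. Levels are ordered lexicographically. By (A1), these classes can be placed in this order among the classes of Lemma 5.

**Labels.** A *marking* $\xi$ assigns $0$ or $1$ to every item, and items with value $1$ are *marked*. Write $\xi_i$ for the value on the item of $x$ in direction $i$. Define

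$$
\begin{aligned}
f_{\ell;a,a'}&=1-2\sum_{i\in\mathcal I^>(\ell)}\xi_i-2\xi_{(a,\ell_a,0)}-2\xi_{(a',\ell_{a'},1)},\\
f_{\ell,0,j}&=-1+2r\,\mathbf I(J_{\ell,0}=j)-2r\sum_{i\in\mathcal I^>(\ell)}\xi'_i-2\sum_{i\in\mathcal I(\ell,1)}\xi'_i,\\
f_{\ell,1,j}&=-1+2\,\mathbf I(J_{\ell,1}=j)-2\sum_{i\in\mathcal I^>(\ell)}\xi'_i .
\end{aligned}
$$

In $f_{\ell,\sigma,j}$, the marking $\xi'$ keeps only the marks on items compatible with $J_{\ell,\sigma}=j$. If $x$ has this key value, then $\xi'_i=\xi_i$. If it does not, the rule is negative. The label of $x$ is the first class whose rule is positive.

### 5.2 Analysis

**Lemma 9** *Every point receives a label. Suppose that $x$ has no marked item in the directions $\mathcal I^>(\ell)$. Then:*

1. *its label is $(\ell,1,j)$ if and only if $J_{\ell,1}(x)=j$ and all its items in $\mathcal I(\ell,1)$ are marked;*
2. *its label is $(\ell,0,j)$ if and only if $J_{\ell,0}(x)=j$, all its items in $\mathcal I(\ell,0)$ are marked, and some item in $\mathcal I(\ell,1)$ is unmarked.*

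*Other points have no label at level $\ell$. If $\xi$ has $Z$ marks, the cost is at most $36r^2dS\Lambda Z+29r^2q^2$.*

**Proof** A marked item in $\mathcal I^>(\ell)$ makes every rule of level $\ell$ negative. Let $\ell^*_a$ be the largest $b$ for which $x$ has a marked item in some direction $(a,b,\sigma)$, or $1$ if there is none. Every level before $\ell^*$ is smaller in some coordinate, so all its rules are negative.

At level $\ell^*$, some filler rule is positive unless all items in $\mathcal I(\ell^*,0)$ or all items in $\mathcal I(\ell^*,1)$ are marked. The rule $f_{\ell^*,0,j}$ with the matching key is positive unless all items in $\mathcal I(\ell^*,1)$ are marked. The rule $f_{\ell^*,1,j}$ with the matching key is always positive. The conditions in 1 and 2 each force $\ell=\ell^*$, so the claims about labels follow.

All rules take odd integer values that are at most $2r-1$, so Lemma 2 applies with $M=2r$. By (K1), the rules of one level have total $\|\alpha\|^2$ at most

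$$4r^2Z+4r^2\Lambda Z+4\Lambda Z\le12r^2\Lambda Z.$$

By (3), the items contribute at most $36r^2dS\Lambda Z$ to the cost. The constants, keys and link weights contribute at most $3q+24Sr^2q+2r^2q^2$. This is at most $29r^2q^2$, because $Sr^2\le q$. ■

**Lemma 10** *Assume (A1), (A2) and $8\epsilon\le(4r)^{-r}$. Put $\pi=(8\epsilon)^{1/r}/B$, and suppose that*

$$Q\ge\max\big\{58r^2q^2,\ 3456\,r^5B^2S\Lambda L^h\pi^{1-r}\big\}. \tag{4}$$

*Then*

$$m_{\rm known}\ge c\,\frac Q\epsilon\cdot\frac{\min\{L,S/\epsilon\}}{r^5B^2\Lambda^2}.$$

**Proof** Take $N=\lfloor Q/(1728r^4B^2S\Lambda L^{h-1}\pi)\rfloor$. By (4),

$$N\ge rL\pi^{1-r},\qquad K\pi\ge\frac Q{3456r^4B^2S\Lambda}\ge1. \tag{5}$$

Call a marking *light* if it has at most $6dK\pi$ marks. By Lemma 9, a light marking has cost at most $864r^4B^2S\Lambda K\pi+29r^2q^2\le Q$.

Put $\lambda=\min\{L,\pi^{-r}\}$. We show that every scheme has risk at least $2\epsilon$ for some light marking whenever

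$$m\le\frac{K\lambda\pi^{1-r}}{20r\Lambda}. \tag{6}$$

Since $\pi^{-r}=S/(8\epsilon)$, this and (5) prove the lemma.

*Step 1: two markings to compare.* Mark each item independently with probability $\pi$. Fix the seed, a test point $x$ and a level $\ell$. For $\sigma\in\{0,1\}$, let $E_{\ell,\sigma}$ be the event that the items of $x$ are all marked in $\mathcal I(\ell,\sigma)$, and all unmarked in $\mathcal I(\ell,1-\sigma)\cup\mathcal I^>(\ell)$.

On this event $x$ has label $y_\sigma=(\ell,\sigma,J_{\ell,\sigma}(x))$. The $2S$ events are therefore disjoint. Since $d\pi\le1/2$,

$$P(E_{\ell,0})\ge\pi^r(1-d\pi)\ge\pi^r/2 .$$

Call the $2r$ directions in $\mathcal I(\ell,0)\cup\mathcal I(\ell,1)$ *active*. Let $\bar\xi$ be $\xi$ with the marks on the active items of $x$ reversed. The map $\xi\mapsto\bar\xi$ is a bijection from $E_{\ell,0}$ to $E_{\ell,1}$. It preserves the number of marks, and hence the probability.

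*Step 2: the two learners rarely see a difference.* Condition on $E_{\ell,0}$. Call a training point $x'$ *revealing* if its indicator for $y_0$ or for $y_1$ differs between $\xi$ and $\bar\xi$. A revealing point shares an active item with $x$. The probability of sharing two or more is at most

$$\binom{2r}2\frac1{KN}\le\frac{2r\pi^{r-1}}{KL}.$$

Suppose that $x'$ shares exactly one active item, in a direction of $\mathcal I(\ell,\sigma)$. Its other active items are not items of $x$, so they are still marked independently with probability $\pi$. By Lemma 9, $x'$ can be revealing in only two ways.

Case 1: the indicator of $y_\sigma$ changes. Then $J_{\ell,\sigma}(x')=J_{\ell,\sigma}(x)$, and the other $r-1$ items of $x'$ in $\mathcal I(\ell,\sigma)$ are marked. By (K2), the total probability over the $2r$ directions is at most $2r\Lambda\pi^{r-1}/(KL)$.

Case 2: $\sigma=1$ and the indicator of $y_0$ changes. Then all the other $2r-1$ active items of $x'$ are marked. The total probability is at most $r\pi^{2r-1}/K$.

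So $x'$ is revealing with probability at most

$$\frac{r\pi^{r-1}}K\Big(\frac{4\Lambda}L+\pi^r\Big)\le\frac{5r\Lambda\pi^{r-1}}{K\lambda}.$$

By (6), the sample contains a revealing point with probability at most $1/4$. The conditional expectation of the number of marks is at most $r+dK\pi\le\frac32dK\pi$. By Markov's inequality, $\xi$ fails to be light with probability at most $1/4$.

*Step 3: counting errors.* Given $E_{\ell,0}$, with probability at least $1/2$ both markings are light and no training point is revealing. The learners of $y_0$ and $y_1$ then give $x$ the same scores under $\xi$ as under $\bar\xi$. The scheme cannot prefer $y_0$ to $y_1$ in one case and $y_1$ to $y_0$ in the other, so it errs under at least one of the two markings.

Summing over the levels, the probability that the marking is light and the scheme errs is at least $S\pi^r/4=2\epsilon$. Averaging over $x$ and the seed shows that some light marking has risk at least $2\epsilon$. ■

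Choosing the parameters gives the main lower bound.

**Theorem 11** *Let $\kappa\ge3$.*

*(a) If $\epsilon\le1/64$ and $Q\ge864q^2$, then $m_{\rm known}\ge c\,(Q/\epsilon)\min\{\kappa,1/\epsilon\}$.*

*(b) For every $\eta>0$ there are $c_\eta,C_\eta$ such that, if $\epsilon\le c_\eta$ and $Q\ge q^{C_\eta}$, then*

$$m_{\rm known}\ge c_\eta\,\kappa^{-\eta}\,\frac Q\epsilon\min\Big\{\kappa,\sqrt{\frac\kappa\epsilon}\Big\}.$$

*(c) For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha$ such that, if $\kappa\ge C_\alpha$, $\epsilon\le\kappa^{-\alpha}$ and $\log Q\ge(\log q)^{3+1/\alpha}$, then*

$$m_{\rm known}\ge\frac{c_\alpha}{(\log\kappa)^{5+3/\alpha}}\,\frac Q\epsilon\min\Big\{\kappa,\sqrt{\frac\kappa\epsilon}\Big\}.$$

The parameters are given in Appendix B. Part (a) already limits how far a chain can be pruned.

**Corollary 12** *Fix $A>0$, and let $q\ge C_A$ and $Q\ge864q^2$. If a set of links allows risk $\epsilon$ from at most $AQ/\epsilon$ examples for every $\epsilon$, even with the order known, then it has at least $c_Aq^2$ links.*

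**Proof** Let $\omega$ be the number of links divided by $q$, rounded up. If $\kappa\ge3$, Theorem 11(a) with $\epsilon=1/(64\kappa)$ gives $c\kappa\le A$. Hence $2\omega+1\ge q/\max\{2,A/c\}$. ■

## 6. The Lower Bound for an Unknown Order

To attribute the square root to the order, we check that it disappears when the order is withheld. Two candidate orders are enough.

**Theorem 13** *If $\kappa\ge3$, $\epsilon\le1/64$ and $Q\ge864q^2$, then $m_{\rm unknown}\ge c\,\kappa Q/\epsilon$.*

**Proof** Put $L=\lfloor(\kappa-1)/2\rfloor$ and $N=\lfloor Q/(80L)\rfloor$. Among the classes of Lemma 5, name one class $0$, and name $2L$ others $j^+$ and $k^-$ for $j,k\in[L]$.

With probability $1-64\epsilon$, the input is a dummy point of class $0$. Otherwise it is a uniform $(j,k,u,v)\in[L]^2\times[N]^2$. The features are a constant and the indicators of $j$, $k$, $(j,u)$ and $(k,v)$, all divided by $\sqrt5$. The dummy point has only the constant feature.

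A target $\theta$ consists of a bit $\zeta$ and two tables $F,G:[L]\times[N]\to\{0,1\}$. With $a=F(j,u)$ and $b=G(k,v)$, the labels are as follows.

| $(a,b)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $\zeta=0$ | $0$ | $0$ | $k^-$ | $j^+$ |
| $\zeta=1$ | $0$ | $j^+$ | $0$ | $k^-$ |

For $\zeta=0$, put class $0$ first, with rule $1-2b$. Follow it by the classes $i^+$, with rules $-1+2a\,\mathbf I(j=i)$, and then the classes $i^-$, with rules $-1+2\,\mathbf I(k=i)$. These rules are linear in the features. Lemma 2 with $M=2$ bounds the cost by $40LN+7q^2\le Q$. The case $\zeta=1$ is symmetric.

Suppose that $m\le L^2N/(256\epsilon)$, and draw $\theta$ uniformly. Fix the seed and a test point $(j,k,u,v)$. With probability at least $1/2$, no training input has the form $(j,k,u,\cdot)$ or $(j,k,\cdot,v)$. Fix such training inputs, and condition on $F(j,u)=G(k,v)=1$, which has probability $1/4$.

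On inputs with first coordinate $j$, the indicator of $j^+$ is $a\,(b\oplus\zeta)$. On inputs with second coordinate $k$, the indicator of $k^-$ is $b\,(a\oplus\zeta\oplus1)$. Define two maps on targets.

- $\Phi$ flips $\zeta$ and all entries of $F$ except $F(j,u)$. It leaves the training data of learner $k^-$ unchanged.
- $\Psi$ flips $\zeta$ and all entries of $G$ except $G(k,v)$. It leaves the training data of learner $j^+$ unchanged.

The maps are commuting involutions, and they split the targets under consideration into sets of four equally likely ones. Take $\theta$ with $\zeta=0$ in such a set. The test scores of $(j^+,k^-)$ under $\theta,\ \Phi\theta,\ \Phi\Psi\theta,\ \Psi\theta$ have the form

$$(s_+,s_-),\quad(s'_+,s_-),\quad(s'_+,s'_-),\quad(s_+,s'_-).$$

The correct labels are $j^+,k^-,j^+,k^-$. Four correct predictions would require

$$s_+>s_->s'_+>s'_->s_+,$$

with ties resolved by the fixed rule. This is impossible, so the scheme errs on at least one of the four targets.

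The average risk is thus at least $64\epsilon\cdot\frac12\cdot\frac14\cdot\frac14=2\epsilon$. Finally, $L^2N\ge\kappa Q/640$. ■

**Discussion of the Comparison with OVR.** Take $\omega=0$, $q\ge3$, $Q\ge864q^2$ and $\epsilon\le1/64$. Theorems 6 and 13 show that, when the order is unknown, the best OVR scheme needs $q$ times as many examples as the benchmark $Q/\epsilon$, up to a logarithmic factor. This confirms the suggestion of Rifkin and Klautau on chain-separable data, and shows that the worst-case advantage claimed by Liu et al. cannot be made larger.

Telling OVR the order saves a factor of at least $c\sqrt{q\epsilon}/\ln(2q/\epsilon)$. Under the conditions of Theorem 11(b), this saving is nearly the best possible for $\epsilon\ge1/q$. For $\epsilon\le1/q$, Theorem 11(a) shows that the order saves at most a logarithmic factor.

## 7. Conclusion

The margin bound for classifier chains depends on the links as well as on the order. With the order known and $\omega q$ links, the worst-case number of examples grows by a factor of about $\min\{\kappa,\sqrt{\kappa/\epsilon}\}$, in the ranges of Theorem 11. Consecutive blocks are a nearly optimal way to place the links. With the order unknown, the factor is about $\kappa$.

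Our results concern separable data, links fixed in advance, and prediction by the largest score. The square-root lower bound needs $Q$ to be a large polynomial in $q$, and we do not know whether it holds for $Q$ of order $q^2$. We also leave open whether an efficient algorithm attains the square-root upper bound.

## Appendix A. Proof of Lemma 8

**Proof** (of Lemma 8). Condition on a value of $V_j$ with $p_j>0$, and put $\varphi=P(t\notin X_j\mid V_j)$. The event $t\in X_j$ has probability $1-\varphi$, and it becomes certain once we learn that $Z_j(t)=1$. By data processing, learning this moves the law of $X$ by a Kullback–Leibler divergence of at least $\ln\frac1{1-\varphi}\ge\varphi$.

Mutual information is the average of this divergence over the two values of $Z_j(t)$. The conditional mutual information between $X$ and $Z_j(t)$ is therefore at least $p_j\varphi$. This bound is trivial when $p_j=0$.

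Now fix the permutation. Reveal the vectors $Z_j$ of the block in class order, and the entries of each vector in the order of the permutation. The entries revealed before $Z_j(t)$ are exactly those in $V_j$. By the chain rule, the conditional informations sum to $I(X;(Z_j)_j)\le H(X)$. The place of $t$ is uniform among $n$ places, so averaging gives the lemma. ■

## Appendix B. Proof of Theorem 11

**Proof** (of Theorem 11). We apply Lemma 10 three times.

**Part (a).** Take $r=B=1$, $s=0$ and $h=2$, with the two constant words. Let $L$ be the largest power of two that is at most $(\kappa-1)/2$, so that $L\ge\kappa/6$. Then (A1) and (A2) hold, and (4) follows from $Q\ge864q^2$. Lemma 10 gives the claim.

In the other two parts we will have $\epsilon\ge1/\kappa$, $8\epsilon\le(4r)^{-r}$ and $S\le\sqrt{\kappa\epsilon}$. We let $L$ be the largest power of two that is at most $\sqrt{\kappa/\epsilon}/3$. Since $\sqrt{\kappa/\epsilon}\ge\sqrt{24}\,(4r)^{r/2}\ge3r^2$, this is well defined, and

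$$S(2L+r^2)\le\sqrt{\kappa\epsilon}\,\sqrt{\kappa/\epsilon}=\kappa.$$

So (A1) holds. Moreover, $L\ge\sqrt{\kappa/\epsilon}/6$ and $\pi^{1-r}\le S/(8\epsilon)\le\kappa$.

**Part (b).** Put $r=\lceil3/\eta\rceil$, and require $\epsilon\le(4r)^{-r}/16$. If $\epsilon\le1/\kappa$, part (a) suffices. Otherwise take

$$B=\big\lfloor(\kappa\epsilon)^{1/(2r)}\big\rfloor,\qquad s=\big\lfloor(\log\kappa)/r^2\big\rfloor,\qquad h=r\,2^{r^2}.$$

Then $2^{-r}\sqrt{\kappa\epsilon}\le S\le\sqrt{\kappa\epsilon}$ and $B^2\Lambda^2\le\kappa^{3/r}\le\kappa^\eta$.

We have $h^{s+1}\ge r\kappa\ge dL$. The fraction of words that agree with a given word in more than $s$ positions is therefore at most

$$\binom k{s+1}h^{-(s+1)}\le Lh^{-(s+1)}\le1/d.$$

So $d$ words satisfying (A2) can be chosen one after another.

Since $r$ and $h$ depend only on $\eta$, condition (4) holds for $Q\ge q^{C_\eta}$. Finally, $\min\{L,S/\epsilon\}\ge\min\{1/6,2^{-r}\}\sqrt{\kappa/\epsilon}$, and Lemma 10 gives the claim.

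**Part (c).** Put $B=\lceil(\log\kappa)^{1/\alpha}\rceil$. If $\sqrt{\kappa\epsilon}<B$, then $1/\epsilon\ge\sqrt{\kappa/\epsilon}/B$ and part (a) suffices.

Otherwise take $r=\lfloor\log_B\sqrt{\kappa\epsilon}\rfloor$, $s=0$ and $h=d$, with the $d$ constant words. Then $\Lambda=1$ and $\sqrt{\kappa\epsilon}/B\le S\le\sqrt{\kappa\epsilon}$. For large $\kappa$ we have $4r\le\log\kappa\le B^\alpha$, and so

$$8\epsilon(4r)^r\le8\epsilon S^\alpha\le8\kappa^{-\alpha/2}\le1.$$

The right side of (4) is at most $q^{C_\alpha}\kappa^{2rB}$. Its logarithm is $O_\alpha\big((\log q)^{2+1/\alpha}\big)$, so (4) holds for large $\kappa$. Lemma 10 gives

$$m_{\rm known}\ge\frac{c}{r^5B^3}\,\frac Q\epsilon\sqrt{\frac\kappa\epsilon},$$

and $r^5B^3=O\big((\log\kappa)^{5+3/\alpha}\big)$. ■
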